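\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\bfi}{\bfseries\itshape}
\newcommand{\OM}{\Omega_{\rm TMS}}
\newcommand{\OH}{\Omega_{\rm H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\At}{\widetilde{A}}

\begin{document}

\title{\textbf{Sharp limits for hybrid forecasting with estimated
losslessly aggregated ARMA processes}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The hybrid scheme of Grigoryeva and Ortega estimates an ARMA model on high
frequency data and forecasts a temporal aggregate with the aggregated model and
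data. We determine by how much it can improve on the disaggregated multistep
predictor, at order $1/T$ in the size $T$ of the estimation sample. We consider
identifiable scalar models whose aggregation is lossless, the only ones for which
an improvement can persist as $T$ grows. For these models the hybrid scheme never
has the larger estimation error. For stock aggregation of period $K\ge2$, and in
the absence of hidden periodicity, it divides that error by at most
$\binom{2K-2}{K-1}$, and by at most $K$ if the fitted orders are exact. For flow
aggregation the corresponding factors are $K$ and $3K^2/(K^2+2)$. The four
constants are independent of the ARMA orders and are best possible for every $K$.
We also bound the relative reduction of the total error, sharply for exact orders
whose sum is a multiple of $K$. The binomial constant comes from a coefficient
inequality between a polynomial without zeros in the unit disc and its square.
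\end{abstract}

\section{Introduction}

Suppose that a time series is observed at high frequency and that a forecast is
needed for its value $K$ periods ahead (a stock aggregate) or for the sum of its
next $K$ values (a flow aggregate). When the model is known, the high frequency
history is always at least as useful for this purpose as the aggregated
one~\cite{AW,Tiao,L87}. The mean square error committed with a known model is
called the {\bfi characteristic error}. L\"utkepohl~\cite{L87} described the models
for which the two histories give the same characteristic error; we call them
{\bfi lossless}. When the parameters are estimated on a sample of size $T$, an
{\bfi estimation error} of order $1/T$ is added, and for lossless models this term
decides which predictor is better.

The usual benchmark is the {\bfi temporally aggregated multistep (TMS)} predictor,
which uses high frequency data both to estimate and to forecast. Grigoryeva and
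Ortega~\cite{GO12} proposed a {\bfi hybrid (H)} predictor, which takes the same
estimate, aggregates the fitted model, and forecasts from the aggregated data. By
evaluating asymptotic error formulas on lossless and nearly lossless models, they
found examples in which H is better than TMS, although it discards data at the
forecasting stage. The scheme was developed further in~\cite{GO14,GO15}.

In this paper we determine how far such examples can be pushed within the class of
scalar lossless ARMA($p,q$) models. Write $\OM/T$ and $\OH/T$ for the two estimation
errors. Our results are the following.
\begin{itemize}
\item The inequality $\OH\le\OM$ holds for every lossless model, because the first
order effect of a parameter error on H is an orthogonal projection of its effect
on TMS (Proposition~\ref{prop:projection}).
\item There is a reverse inequality $\OM\le c\,\OH$, with $c$ independent of $p$,
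$q$, and the parameter values. The table gives the smallest such $c$ for every
$K\ge2$ (Theorems~\ref{th:stock} and~\ref{th:flow}).
\begin{center}
\begin{tabular}{lcc}
\toprule
 & exact orders & superfluous lags allowed\\
\midrule
stock, no hidden periodicity & $K$ & $\binom{2K-2}{K-1}$\\[3pt]
flow & $3K^2/(K^2+2)$ & $K$\\
\bottomrule
\end{tabular}
\end{center}
One superfluous lag is enough to approach the constants in the last column. For
$K=12$ it raises the largest possible factor for a stock from $12$ to $705\,432$.
\item If the orders are exact and $K$ divides $p+q$, the relative reduction of the
total error is, to first order, at most $(1-K^{-1})(p+q)/T$ for stocks and
$\frac23(1-K^{-2})(p+q)/T$ for flows. Both bounds are sharp
(Theorems~\ref{th:general} and~\ref{th:flow}).
\end{itemize}
Hidden periodicity means that two distinct autoregressive roots have the same $K$th
power~\cite{SW}; this situation is also set aside in~\cite[Section~4.3]{GO12}. When
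it is allowed, we prove that the factor for stocks is still bounded by an
exponential function of $K$ alone, but we do not obtain the best constant.

We know of no earlier bound on the advantage of the hybrid scheme for these models.
Recent theoretical comparisons of bottom-up and aggregated forecasts~\cite{NF,LS}
concern known parameters. The comparisons of estimation errors
in~\cite{Ing,SLPM} concern plug-in and direct multistep predictors that use the same
data. Two ideas in our proofs are borrowed. The expression of asymptotic variances
through projections on spaces of rational functions is standard in system
identification~\cite{NH,HM}. The passage from an inequality between moduli of
analytic functions to one between partial sums of squared coefficients is the
method of Clunie~\cite{Clunie} and Robertson~\cite{Rob}. The main new ingredient is
the polynomial inequality in Theorem~\ref{th:poly}. The proofs are collected in the
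appendices.

\section{Forecasting of temporal aggregates with estimated models}

In this section we fix the class of models and the quantities to be compared.

All functions below have real Fourier coefficients on the unit circle, so that
$\overline{F}(z)=F(1/z)$ there. We write $[F]_j$ for the coefficient of $z^j$ and
\[
\langle F,G\rangle=\sum_j[F]_j[G]_j,\qquad \|F\|^2=\langle F,F\rangle,\qquad
\|F\|_k^2=\sum_{j=0}^k[F]_j^2 .
\]
The Hardy space $H^2$ consists of the $F$ of finite norm with $[F]_j=0$ for $j<0$.
The aggregation period is $K\ge2$, and $N:=K-1$. The $m$th {\bfi block} of $F$ is the
polynomial $\sum_{i=0}^{N}[F]_{mK+i}z^i$. A polynomial is {\bfi stable} if it has no
zeros in the closed unit disc.

\subsection{ARMA models}

Let $X$ be the stationary solution of $\Phi(L)X_t=\Theta(L)\varepsilon_t$. Here $L$
is the backward shift, the innovations are IID with mean zero and variance
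normalized to one, and
\[
\Phi(z)=1-\phi_1z-\dots-\phi_pz^p,\qquad \Theta(z)=1+\theta_1z+\dots+\theta_qz^q
\]
are stable. Set $\Psi=\Theta/\Phi$ and $n=p+q\ge1$, and let
$\boldsymbol\beta\in\mathbb R^n$ collect the coefficients. Throughout the paper the
model is assumed to be {\bfi identifiable}: $\Phi$ and $\Theta$ are coprime, and
$\deg\Phi=p$ or $\deg\Theta=q$. The Gaussian maximum likelihood estimator then has
asymptotic covariance $\Sigma_{\boldsymbol\beta}/T$, where
$\Sigma_{\boldsymbol\beta}$ is the inverse of the Gram matrix of the functions
\begin{equation}\label{scores}
\frac{\partial\log\Psi}{\partial\phi_i}=\frac{z^i}{\Phi}\quad(1\le i\le p),\qquad
\frac{\partial\log\Psi}{\partial\theta_j}=\frac{z^j}{\Theta}\quad(1\le j\le q);
\end{equation}
see~\cite[Section~8.8]{BD}.

\begin{definition}
The number of {\bfi superfluous lags} is $r:=n-\deg(\Phi\Theta)$. The model has
{\bfi exact orders} if $r=0$. It has {\bfi hidden periodicity} if two distinct zeros
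of $\Phi$ have the same $K$th power.
\end{definition}

\subsection{The two predictors and their errors}

Let $w\neq0$ be a polynomial of degree at most $N$ and let $Y_m=w(L)X_{mK}$.
{\bfi Stock aggregation} corresponds to $w=1$ and {\bfi flow aggregation} to
$w=1+z+\dots+z^N$. We forecast $Y_1$ at time $0$.

Let $A$ be the zeroth block of $w\Psi$ and put $\At(z)=z^NA(1/z)$. The best linear
forecast of $Y_1$ from the past of $X$ has error $A(L)\varepsilon_K$, of variance
$\|A\|^2$. The autocovariance generating function $f$ of $Y$ satisfies
\begin{equation}\label{alias}
f(z^K)=\frac1K\sum_{\zeta^K=1}|w(\zeta z)\Psi(\zeta z)|^2,\qquad |z|=1 .
\end{equation}
It is rational and strictly positive on the circle. Hence $f=\sigma_*^2|B|^2$, where
$B$ is rational, has no zeros or poles in the closed disc, and $B(0)=1$. The best
linear forecast of $Y_1$ from the past of $Y$ has error
$w(L)\Psi(L)B(L^K)^{-1}\varepsilon_K$, of variance $\sigma_*^2$. The zeroth block of
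this filter is $A$. Therefore $\sigma_*^2\ge\|A\|^2$, with equality if and only if
\begin{equation}\label{lossless}
w(z)\Psi(z)=A(z)B(z^K).
\end{equation}
This is L\"utkepohl's condition~\cite{L87}, and it is our definition of a
{\bfi lossless} model. By~\eqref{alias}, the model is lossless as soon as $w\Psi$
has some factorization of this form, with $\deg A\le N$ and with $B$ of the type
just described.

Let $\Psi_{\mathbf b}$, $A_{\mathbf b}$, $B_{\mathbf b}$ be the objects associated
to a parameter value $\mathbf b$ near $\boldsymbol\beta$; this value need not be
lossless. The two predictors are
\[
\widehat Y^{\rm TMS}(\mathbf b)=Y_1-A_{\mathbf b}(L)\Psi_{\mathbf b}(L)^{-1}X_K,
\qquad
\widehat Y^{\rm H}(\mathbf b)=Y_1-B_{\mathbf b}(L^K)^{-1}w(L)X_K .
\]
The first involves only $X_0,X_{-1},\dots$ and the second only $Y_0,Y_{-1},\dots$
Both are evaluated at the estimate obtained from an independent high frequency
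sample of size $T$. As in~\cite[Section~3.2]{GO12} and~\cite{L05}, the total error
of a predictor $\widehat Y$ is measured by the Delta Method expression
\begin{equation}\label{total}
\text{characteristic error}+\frac{\Omega}{T},\qquad
\Omega:=E\left[\frac{\partial\widehat Y}{\partial\mathbf b}\,
\Sigma_{\boldsymbol\beta}
\Big(\frac{\partial\widehat Y}{\partial\mathbf b}\Big)'\right]_{\mathbf b=\boldsymbol\beta}.
\end{equation}
This defines $\OM$ and $\OH$. If the model is not lossless, then H has the larger
characteristic error and loses for all large $T$. If it is lossless, the relative
reduction of the total error achieved by H is $(\OM-\OH)/(T\sigma_*^2)+O(T^{-2})$.

\begin{remark}\normalfont
All our statements concern the coefficients $\Omega$ in~\eqref{total}, for forecasts
based on the infinite past. We do not study the start-up effects that are retained
in~\cite{GO12}, nor the accuracy of~\eqref{total} at a given $T$. The examples
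of~\cite{GO12} that satisfy~\eqref{lossless} only approximately are outside our
class. \quad$\blacksquare$
\end{remark}

\section{The estimation errors of lossless models}

In this section we express both estimation errors in terms of $A$ and one further
function. An {\bfi all-pass filter} of degree $m$ is a finite Blaschke product
$U(z)=z^mD(1/z)/D(z)$, with $D$ stable of degree at most $m$. When $m=\deg D$ we
denote it by $U_D$; note that $U_{D_1D_2}=U_{D_1}U_{D_2}$. Let $\cK(U)$ be the
orthogonal complement of $UH^2$ in $H^2$ and $P_U$ the orthogonal projection onto it.
We use the following standard facts~\cite{GMR}, in which $F\in H^2$:
\begin{equation}\label{model}
\begin{gathered}
\cK(U)=\{P/D:\ P\text{ a polynomial of degree}<m\},\\
\cK(U_1U_2)=\cK(U_1)\oplus U_1\cK(U_2),\qquad
\|P_UF\|^2=\sum_{j\ge1}[U\overline F]_j^2 .
\end{gathered}
\end{equation}
With $A$ fixed, define two quadratic forms on $zH^2$ by
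\[
\tau(g)=\sum_{j\ge K}[Ag]_j^2,\qquad
\eta(g)=\frac1{\|A\|^2}\sum_{m\ge1}\langle Ag,z^{mK}A\rangle^2 .
\]
Thus $\tau(g)$ adds the squared norms of the blocks of $Ag$ of index $m\ge1$, and
$\eta(g)$ adds the squared norms of their projections on $A$. In particular
$0\le\eta\le\tau$. For any all-pass filter $U$ set
\[
\cM(U)=\sum_i\tau(ze_i),\qquad \cH(U)=\sum_i\eta(ze_i),
\]
where $\{e_i\}$ is an orthonormal basis of $\cK(U)$. These traces do not depend on
the basis.

\begin{proposition}\label{prop:projection}
Consider a lossless model, with an arbitrary aggregation polynomial $w$, and let
$U_X:=z^rU_{\Phi\Theta}$. Then:
\begin{description}
\item[(i)] $\OM=\cM(U_X)$ and $\OH=\cH(U_X)$. In particular, $\OH\le\OM$.
\item[(ii)] None of $\cM(U)$, $\cH(U)$, $\cM(U)-\cH(U)$ decreases when $U$ is
multiplied by an all-pass filter. Moreover, $\cM(zU)\le\cM(U)+\|A\|^2$.
\item[(iii)] For every all-pass filter $U$,
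\begin{align}
\cM(U)&=\sum_{j\ge0}\|P_U(z^j\At)\|^2=\sum_{j\ge K}(j-N)\,[UA]_j^2,\label{M}\\
\|A\|^2\,\cH(U)&=\sum_{m\ge0}\|P_U(z^{mK}A\At)\|^2
=\sum_{j\ge K}\lfloor j/K\rfloor\,\big[U|A|^2\big]_j^2 .\label{H}
\end{align}
\end{description}
\end{proposition}

For stocks and flows, condition~\eqref{lossless} forces most of $U_X$ to be a
function of $z^K$. The next lemma evaluates the two traces for filters of that kind.

\begin{lemma}\label{lem:seasonal}
Let $V(u)=\sum_{m\ge0}v_mu^m$ be an all-pass filter of degree $\ell\ge0$. Let
$\Lambda$ be the sum of its zeros, $\varrho=|v_0|$, and $y=1-\varrho^2$. Let $\gamma$
be a rational function such that $U=\gamma(z)V(z^K)$ is all-pass.
\begin{description}
\item[(i)] If $\gamma A$ is a polynomial of degree at most $N$, then
\[
\cM(U)=K\ell\|A\|^2-y\sum_{j=0}^N(N-j)[\gamma A]_j^2 .
\]
\item[(ii)] If $W:=A\At/\gamma$ is a polynomial of degree at most $2N$, with blocks
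$R_0$ and $R_1$, then
\begin{equation}\label{Hseas}
\|A\|^2\cH(U)=\ell\|R_0\|^2+2\Lambda\langle R_0,R_1\rangle+(\ell-y)\|R_1\|^2,
\end{equation}
and $\cH(U)\ge(\ell-1)\|A\|^2$.
\item[(iii)] If in {\bf(ii)} the function $\gamma$ is itself all-pass, then
$\cH(U)\ge\ell\|A\|^2$.
\end{description}
\end{lemma}

\section{Optimal bounds for the hybrid scheme}

\subsection{Stock aggregation}

The following theorem is our main result.

\begin{theorem}[Hybrid forecasting of stock aggregates]\label{th:stock}
Let $K\ge2$. Consider an identifiable {\rm ARMA}$(p,q)$ model that is lossless for
stock aggregation of period $K$ and has no hidden periodicity. Then:
\begin{description}
\item[(i)] $\displaystyle \OM\le\binom{2K-2}{K-1}\,\OH$.
\item[(ii)] If the orders are exact, then $\OM\le K\,\OH$.
\end{description}
For every $K$, neither constant can be lowered.
\end{theorem}

For $K\ge3$ the proof gives the factor $2K-1$ for all these models except one
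family: moving averages of true order less than $K$, fitted with between $1$ and
$K-1$ superfluous lags. For that family, part {\bf(i)} is equivalent to the
following inequality.

\begin{theorem}\label{th:poly}
Let $N\ge1$ and let $A=\sum_{j=0}^Na_jz^j$ be a stable real polynomial with $a_0=1$.
Then, for $0\le k\le N-1$,
\begin{equation}\label{poly}
\Big(\sum_{j=0}^Na_j^2\Big)\sum_{j=0}^k(k+1-j)\,a_j^2
\ \le\ \binom{2N}{N}\sum_{j=0}^k\big[A^2\big]_j^2 .
\end{equation}
\end{theorem}

The difficulty in~\eqref{poly} is that cancellations can make the first coefficients
of $A^2$ smaller than those of $A$. We get around it by bounding each of the two
factors on the left by a multiple of the \emph{first} power of $\|A^2\|_k$.

The next result allows hidden periodicity and also controls the total error.

\begin{theorem}\label{th:general}
Consider any identifiable model that is lossless for stock aggregation of period
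$K\ge2$, and let $n=p+q$. Then:
\begin{description}
\item[(i)] $\OM-\OH\le(K-1)(\lceil n/K\rceil+1)\,\sigma_*^2$. If the orders are
exact, then
\[
\OM-\OH\le(K-1)\lceil n/K\rceil\,\sigma_*^2,
\]
and this last bound cannot be lowered when $K$ divides $n$.
\item[(ii)] If $m:=\lfloor n/K\rfloor\ge3$, then $\OM\le\frac{m}{m-2}\,K\,\OH$.
\item[(iii)] For all orders, $\OM\le9K\cdot183^K\,\OH$.
\end{description}
\end{theorem}

\begin{remark}\normalfont
The constant in {\bf(iii)} is crude. For $K\ge4$ the proof shows that a model could
exceed the binomial constant of Theorem~\ref{th:stock} only if it had hidden
periodicity and its aggregate were an AR(1) process. We have not decided whether
such a model exists. \quad$\blacksquare$
\end{remark}

\subsection{Flow aggregation}

For flows no hypothesis on hidden periodicity is needed.

\begin{theorem}[Hybrid forecasting of flow aggregates]\label{th:flow}
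An identifiable model is lossless for flow aggregation of period $K\ge2$ if and only
if $\Psi$ is a function of $z^K$. In that case:
\begin{description}
\item[(i)] $\OM\le K\,\OH$.
\item[(ii)] If the orders are exact, then $\OM\le\dfrac{3K^2}{K^2+2}\,\OH$.
\item[(iii)] $\OM-\OH\le\frac23(1-K^{-2})\,n\,\sigma_*^2$, where $n=p+q$.
\end{description}
For every $K$, the constants in {\bf(i)} and {\bf(ii)} cannot be lowered. The bound
in {\bf(iii)} cannot be lowered when $K$ divides $n$, even for exact orders.
\end{theorem}

\section{Sharpness of the bounds. Examples.}\label{sec:examples}

The first three examples prove all the sharpness assertions made above.

\begin{example}{A moving average with one superfluous lag.}\label{ex:ma}
\normalfont
Take stock aggregation, $p=0$, $q=K$, and a stable $\Theta$ of degree $K-1$. The
model is lossless with $A=\Theta$ and $B=1$, and $U_X=z^K\overline A/A$. Only the
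term $j=K$ survives in the last sums of~\eqref{M} and~\eqref{H}, so that
\[
\OM=1,\qquad \OH=1/\|\Theta\|^2 .
\]
For $\Theta=(1+\theta z)^{K-1}$ and $\theta\uparrow1$, the ratio tends to
$\sum_j\binom{K-1}j^2=\binom{2K-2}{K-1}$.

The mechanism is simple. The TMS forecast multiplies the spurious estimate
$\widehat\theta_K$ by the last innovation. The aggregated model sees the same estimate
only through a lag one autocorrelation of size $\widehat\theta_K/\|\Theta\|^2$. Since
$\sigma_*^2=\|\Theta\|^2$, the large factor comes here with a very small relative
change in the total error. \quad$\blacksquare$
\end{example}

\begin{example}{Seasonal moving averages.}\label{ex:seasonal}
\normalfont
Take $p=0$, $q=K\ell$, and $\Theta=(1+\theta z^K)^\ell$ with $0<\theta<1$. The orders
are exact and the model is lossless for both types of aggregation. We have
$U_X=V(z^K)$, with $\Lambda=-\ell\theta$ and $y=1-\theta^{2\ell}$.

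For stocks, Lemma~\ref{lem:seasonal} gives $\OM=K\ell-Ny$ and $\OH=\ell$, while
$\sigma_*^2=1$. Letting $\theta\uparrow1$ proves the sharpness of
Theorem~\ref{th:stock}{\bf(ii)} and of Theorem~\ref{th:general}{\bf(i)}.

For flows, $\sigma_*^2=K$, and formula~\eqref{flowMH} below gives $\OM\to K^2\ell$ and
$\OH\to(K^2+2)\ell/3$. This proves the sharpness of parts {\bf(ii)} and {\bf(iii)} of
Theorem~\ref{th:flow}. \quad$\blacksquare$
\end{example}

\begin{example}{White noise fitted by an {\rm AR(1)} model.}\label{ex:wn}
\normalfont
Here $A=w$ and $U_X=z$, so that $\OM=[w]_N^2$ and $\OH=[w]_N^2[w]_0^2/\|w\|^2$. For
flows the ratio is $K$, and Theorem~\ref{th:flow}{\bf(i)} holds with equality. Letting
$[w]_0\to0$ with $[w]_N=1$ shows that no bound on the ratio can be uniform over all
aggregation weights. \quad$\blacksquare$
\end{example}

\begin{example}{Hidden periodicity.}
\normalfont
Let $K=2d+1$ and $\Theta=(1+\theta z)^d$. For small $\lambda>0$ let $A_2$ be a real
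factor of degree $d$ of $1-\lambda z^K$ with $A_2(0)=1$, and put
$\Phi=(1-\lambda z^K)/A_2$. This ARMA($d+1,d$) model has exact orders and is lossless
for stocks, with $A=\Theta A_2$. As $\lambda\to0$ we have $A\to\Theta$ and
$U_X\to z^K\Theta(1/z)/\Theta(z)$, uniformly on a neighbourhood of the circle.
By~\eqref{M} and~\eqref{H}, the ratio $\OM/\OH$ tends to $\|\Theta\|^2$. This can be
made arbitrarily close to $\binom{2d}d$, which exceeds $K$ when $d\ge2$. Hence
Theorem~\ref{th:stock}{\bf(ii)} fails if hidden periodicity is allowed.
\quad$\blacksquare$
\end{example}

\begin{example}{The {\rm MA(10)} model of Grigoryeva and Ortega.}
\normalfont
The model $\Theta=1+0.3z^{10}$ of~\cite[Section~5]{GO12} has exact orders and is
lossless for $K=2,5,10$. Lemma~\ref{lem:seasonal}, with $\ell=10/K$ and $y=0.91$,
gives the following values of $\OM/\OH$. The optimal constants for exact orders are
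in parentheses.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $K=2$ & $K=5$ & $K=10$\\
\midrule
stock & 1.82 (2) & 3.18 (5) & 1.81 (10)\\
flow & 1.31 (2) & 1.43 (2.78) & 1.89 (2.94)\\
\bottomrule
\end{tabular}
\end{center}
\end{example}

\section{Conclusions}

For scalar lossless ARMA models, the hybrid predictor is never worse than the
multistep predictor at order $1/T$, and for stocks and flows its advantage has limits
that we have computed. With exact orders, it divides the estimation error of a flow by
less than three, whatever the period. For a stock without hidden periodicity the
optimal factor is $K$, and it becomes $\binom{2K-2}{K-1}$ as soon as one superfluous
lag is fitted. The effect on the total error is much more modest: to first order, the
relative reduction is less than $(p+q+2K)/T$ for both types of aggregation. The best
factor for stocks with hidden periodicity remains open.

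\section{Appendices}

We use repeatedly the following majorization principle~\cite{Clunie,Rob}. If $F$ and
$G$ are analytic in the unit disc, then
\begin{equation}\label{major}
|F|\le|G|\ \text{in the disc}\quad\Longrightarrow\quad
\|F\|_k\le\|G\|_k\ \text{ for all }k\ge0 .
\end{equation}
Indeed, $F=\omega G$ with $\omega$ analytic and $|\omega|\le1$. Up to order $k$ the
coefficients of $F$ are those of $\omega\sum_{j\le k}[G]_jz^j$, whose norm is at most
$\|G\|_k$. We also use that, for a polynomial $R$ of degree at most $N$ and
$\lambda\ne0$,
\begin{equation}\label{parseval}
\frac1K\sum_{z^K=\lambda}|R(z)|^2=\sum_{j=0}^N[R]_j^2\,|\lambda|^{2j/K}.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:projection}}

{\bf(i)} Let $\partial$ be a directional derivative with respect to $\mathbf b$ at
$\boldsymbol\beta$, and put $g=\partial\log\Psi\in zH^2$. Then
$\partial\widehat Y^{\rm TMS}=(Ag-\partial A)(L)\varepsilon_K$. This filter is divisible
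by $z^K$, because the predictor involves only the past of $X$, and $\partial A$ has
degree less than $K$. So the filter is $\sum_{j\ge K}[Ag]_jz^j$, and
$E[(\partial\widehat Y^{\rm TMS})^2]=\tau(g)$.

Next we differentiate~\eqref{alias} and then use~\eqref{lossless} at
$\boldsymbol\beta$. This gives
\[
(\partial\log f)(u)=\frac1{\|A\|^2}\sum_{m\in\mathbb Z}
\big[|A|^2(g+\overline g)\big]_{mK}\,u^m .
\]
The function $\log B_{\mathbf b}$ is the part of $\log f_{\mathbf b}$ with positive
frequencies, and $|A|^2\overline g$ has no frequency above $N-1$. Hence
$\partial\log B=\|A\|^{-2}\sum_{m\ge1}\langle Ag,z^{mK}A\rangle u^m$. Since
$B(L^K)^{-1}w(L)X_K=A(L)\varepsilon_K$, we obtain
\[
\partial\widehat Y^{\rm H}
=\sum_{m\ge1}\frac{\langle Ag,z^{mK}A\rangle}{\|A\|^2}\,L^{mK}A(L)\varepsilon_K .
\]
The functions $z^{mK}A$ are mutually orthogonal. Therefore
$\partial\widehat Y^{\rm H}$ is the orthogonal projection of
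$\partial\widehat Y^{\rm TMS}$ on the closed span of $Y_0,Y_{-1},\dots$, and its second
moment is $\eta(g)$.

As $\Sigma_{\boldsymbol\beta}$ is the inverse Gram matrix of the
functions~\eqref{scores}, the numbers $\OM$ and $\OH$ are the traces of $\tau$ and
$\eta$ on their span. This span consists of the functions
$z(P_1\Theta+P_2\Phi)/(\Phi\Theta)$ with $\deg P_1<p$ and $\deg P_2<q$. By
identifiability, $P_1\Theta+P_2\Phi=0$ only if $P_1=P_2=0$. These numerators therefore
range over all polynomials of degree less than $n$, and the span is $z\cK(U_X)$
by~\eqref{model}.

\medskip\noindent
{\bf(ii)} The forms $\tau$, $\eta$, and $\tau-\eta$ are nonnegative, and
$\cK(U_1)\subset\cK(U_1U_2)$. The space $\cK(zU)$ is obtained from $\cK(U)$ by adding the
unit vector $U$, and $\tau(zU)\le\|zUA\|^2=\|A\|^2$.

\medskip\noindent
{\bf(iii)} For $h\ge K$ we have $\langle Aze_i,z^h\rangle=\langle e_i,z^{h-K}\At\rangle$.
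By~\eqref{model}, the sum over $i$ of the squares of these numbers is
\[
\|P_U(z^{h-K}\At)\|^2=\sum_{j\ge h}[UA]_j^2 .
\]
In the same way, for $m\ge1$,
\[
\sum_i\langle Aze_i,z^{mK}A\rangle^2=\|P_U(z^{(m-1)K}A\At)\|^2
=\sum_{j\ge mK}\big[U|A|^2\big]_j^2 .
\]
Summing over $h$ and $m$ gives~\eqref{M} and~\eqref{H}. \quad$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:seasonal}}

Let $\lambda_1,\dots,\lambda_\ell$ be the zeros of $V$. On the circle, $|V|=1$ and
$uV'\overline V=\sum_i(1-|\lambda_i|^2)/|u-\lambda_i|^2$. Comparing Fourier coefficients
in these two identities gives
\begin{equation}\label{vid}
\sum v_m^2=1,\qquad\sum v_mv_{m+1}=0,\qquad\sum mv_m^2=\ell,\qquad
\sum mv_mv_{m+1}=\Lambda .
\end{equation}
Moreover $\varrho=\prod|\lambda_i|\ge1-\sum(1-|\lambda_i|)$, so that
\begin{equation}\label{Lambda}
|\Lambda|\le\ell-1+\varrho .
\end{equation}

\noindent{\bf(i)} The $m$th block of $UA$ is $v_m\gamma A$, and $\|\gamma A\|=\|A\|$.
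So~\eqref{M} gives $\cM(U)=\sum_{m\ge1}v_m^2\sum_{j}(mK+j-N)[\gamma A]_j^2$, and the claim
follows from~\eqref{vid}.

\medskip\noindent{\bf(ii)} On the circle, $U|A|^2=z^N\overline W\,V(z^K)$. For $m\ge1$,
the $m$th block of this function is $v_mR_0+v_{m+1}R_1$ with its coefficients reversed.
Thus $\|A\|^2\cH(U)=\sum_m m\|v_mR_0+v_{m+1}R_1\|^2$, which is~\eqref{Hseas}
by~\eqref{vid}.

The inequalities in {\bf(ii)} and {\bf(iii)} are trivial for $\ell=0$, so let
$\ell\ge1$. Choose $\epsilon=\pm1$ with $\epsilon\langle R_0,R_1\rangle\le0$.
By~\eqref{Hseas} and~\eqref{Lambda},
\begin{equation}\label{split}
\|A\|^2\cH(U)\ge(\ell-1)\|R_0+\epsilon R_1\|^2+\|R_0+\epsilon\varrho R_1\|^2 .
\end{equation}
At the solutions of $z^K=\epsilon$ we have $|R_0+\epsilon R_1|=|W|=|A|^2$.
Hence~\eqref{parseval} and the Cauchy--Schwarz inequality give
$\|R_0+\epsilon R_1\|^2\ge\|A\|^4$. This proves {\bf(ii)}.

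\medskip\noindent{\bf(iii)} The coefficients of $A\At$ are symmetric about the index $N$,
the middle one is $\|A\|^2$, and $\|A\At\|=\|W\|$. Since $|A\At|=|\gamma W|\le|W|$ in the
disc, \eqref{major} yields
\[
\|R_0\|^2=\|W\|_N^2\ge\|A\At\|_N^2=\tfrac12\big(\|W\|^2+\|A\|^4\big).
\]
In other words, $\|R_0\|^2-\|R_1\|^2\ge\|A\|^4$. Consequently
\[
\|R_0+\epsilon\varrho R_1\|^2=\varrho\|R_0+\epsilon R_1\|^2
+(1-\varrho)\big(\|R_0\|^2-\varrho\|R_1\|^2\big)\ge\|A\|^4,
\]
and the claim follows from~\eqref{split}. \quad$\blacksquare$

\subsection{Proof of Theorem~\ref{th:poly}}

Write $A=\prod_{i=1}^N(1+\omega_iz)$ with $|\omega_i|<1$, and set
\[
c_j=[A^2]_j,\quad \mu=\|A^2\|_k\ge1,\quad S=\sum_{j=0}^k(k+1-j)a_j^2,\quad
C=\binom{2N}N,\quad D=\binom{2N-1}k .
\]
We must prove that $\|A\|^2S\le C\mu^2$. We have $|a_j|\le\binom Nj$ and
$|c_j|\le(2N)^j/j!$. The first of these gives $\|A\|^2\le C$, which is the case $k=0$.
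From now on $1\le k\le N-1$.

\medskip\noindent{\bf Step 1: a bound for the first factor.} We claim that
\begin{equation}\label{first}
\|A\|^2\le\sqrt2\,C\mu/D .
\end{equation}
Let $F=\sum F_jz^j$ be a real polynomial of degree at most $2N$ with no zeros in the open
disc. There $\operatorname{Re}(zF'/F)<N$, so $|zF'|<|2NF-zF'|$. By the Schwarz lemma,
$|F'|\le|2NF-zF'|$. Applying~\eqref{major} at order $m$ and rearranging, we get
\begin{equation}\label{clunie}
(m+1)^2F_{m+1}^2\le4NE_m,\qquad E_m:=\sum_{j=0}^m(N-j)F_j^2 .
\end{equation}
For $m+1\le N$ it follows that
\[
E_{m+1}=E_m+(N-m-1)F_{m+1}^2\le\Big(\frac{2N-m-1}{m+1}\Big)^2E_m .
\]
So $E_m/\binom{2N-1}m^2$ is nonincreasing for $m\le N$. We now use~\eqref{clunie} with
$m=N-1$, the identity $\binom{2N-1}{N-1}=C/2$, and the bound $E_k\le N\|F\|_k^2$:
\[
F_N^2\le\frac4NE_{N-1}\le\frac{C^2}{ND^2}E_k\le\frac{C^2}{D^2}\|F\|_k^2 .
\]
We apply this to $F=A^2+A\At$ and to $F=A^2-A\At$. Neither vanishes in the open disc,
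because $\At/A$ is an all-pass filter of degree $N\ge1$. Their coefficients of index $N$
are $c_N\pm\|A\|^2$. Adding the two inequalities gives
\[
c_N^2+\|A\|^4\le\frac{C^2}{D^2}\big(\|A^2\|_k^2+\|A\At\|_k^2\big)\le\frac{2C^2\mu^2}{D^2},
\]
where the last step is~\eqref{major}. This proves~\eqref{first}.

\medskip\noindent{\bf Step 2: the case $k\ge3$, $N\le3k$.} Since $S\le(k+1)\|A\|^2$, it
suffices by~\eqref{first} to show that
\begin{equation}\label{binom}
2(k+1)\binom{2N}N\le\binom{2N-1}k^2 .
\end{equation}
For fixed $N$, the quotient of the values of $\binom{2N-1}k^2/(k+1)$ at $k$ and at $k-1$ is
$(2N-k)^2/(k(k+1))$, which is at least $1$ for $k\le N-1$. So we may take
$k=\max\{3,\lceil N/3\rceil\}$. For $4\le N\le9$ the two sides of~\eqref{binom} are:
\begin{center}
\begin{tabular}{lrrrrrr}
\toprule
$N$ & 4 & 5 & 6 & 7 & 8 & 9\\
\midrule
left & 560 & 2016 & 7392 & 27456 & 102960 & 388960\\
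right & 1225 & 7056 & 27225 & 81796 & 207025 & 462400\\
\bottomrule
\end{tabular}
\end{center}
For $k\le N\le3k$, Vandermonde's identity gives
\begin{equation}\label{nine}
\binom{2N+5}{k+1}\ge6\binom{2N-1}k+15\binom{2N-1}{k-1}
=\Big(6+\frac{15k}{2N-k}\Big)\binom{2N-1}k\ge9\binom{2N-1}k .
\end{equation}
So the passage from $(N,k)$ to $(N+3,k+1)$ multiplies the right side of~\eqref{binom} by at
least $81$. It multiplies the left side by at most $\frac54\cdot4^3=80$. Induction from
$N=7,8,9$ proves~\eqref{binom}.

\medskip
In all the remaining cases we prove that
\begin{equation}\label{second}
S\le D\mu/\sqrt2 .
\end{equation}
The product of~\eqref{first} and~\eqref{second} is the required inequality.

\medskip\noindent{\bf Step 3: the case $k\ge3$, $N\ge3k$.} Let $x$ be a complex number and
$\delta=1-2|x|^2$. Then $|1+2x|^2=2|1+x|^2-\delta$, and therefore
\[
\delta\,|1+2x|^2=|1+x|^4-\big(|1+x|^2-\delta\big)^2\le|1+x|^4 .
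\]
Put $\xi=k/N\le1/3$. Taking $x=\omega_i\sqrt\xi\,z/2$ and multiplying over $i$, we find
\[
(1-\xi/2)^N\,\big|A(\sqrt\xi\,z)\big|^2\le\big|A^2(\sqrt\xi\,z/2)\big|^2,\qquad|z|<1 .
\]
Note that $|c_j|(\xi/4)^j\le(k/2)^j/j!$. By~\eqref{major} and the Cauchy--Schwarz inequality,
\[
(1-\xi/2)^N\sum_{j=0}^ka_j^2\xi^j\le\sum_{j=0}^kc_j^2(\xi/4)^j
\le\sum_{j=0}^k|c_j|\frac{(k/2)^j}{j!}\le h_k\,\mu,
\qquad h_k^2:=\sum_{j=0}^k\frac{(k/2)^{2j}}{j!^2}.
\]
Now $k+1-j\le2^{k-j}\le\xi^{j-k}$. Also $(1-\xi/2)^{-N}\le(6/5)^{3k}$, because
$(1-\xi/2)^{-1/\xi}$ increases with $\xi$. As $3(6/5)^3=5.184$, we obtain
\[
S\le\Big(\frac N{3k}\Big)^k\,5.184^k\,h_k\,\mu .
\]
On the other hand $D/N^k=\prod_{i=1}^k(2-i/N)/k!$ increases with $N$, so
$D\ge(N/3k)^k\binom{6k-1}k$. It is thus enough to check that
\[
\sqrt2\cdot5.184^k\,h_k\le\binom{6k-1}k .
\]
For $k=3$ we have $h_3<2.2$; the left side is below $434$ and the right side is $680$. For
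$k\ge4$ we use $h_k\le e^{k/2}$, which bounds the left side by $\sqrt2\cdot8.6^k$. At $k=4$
this is below $7740$, while $\binom{23}4=8855$. By~\eqref{nine} with $N=3k$, the right side
grows by a factor of at least $9$ at each further step.

\medskip\noindent{\bf Step 4: the cases $k=1$ and $k=2$.} If $k=1$, then $N\ge2$, $S=2+a_1^2$,
$\mu^2=1+4a_1^2$, and $a_1^2\le N^2$. Hence
\[
S^2\le4+(4+N^2)a_1^2\le\tfrac12(2N-1)^2(1+4a_1^2),
\]
which is~\eqref{second}.

If $k=2$, then $N\ge3$ and $S=3+2a_1^2+a_2^2$. Since $c_0=1$ and $c_1=2a_1$,
\[
3+2a_1^2\le3+N|c_1|\le\sqrt{9+N^2}\,\mu\le\tfrac{\sqrt2}3N^2\mu .
\]
The identity $4a_2=c_2-\sum_i\omega_i^2$ gives $|a_2|\le(\mu+N)/4\le(N+1)\mu/4$. Together with
$|a_2|\le N(N-1)/2$, this yields
\[
a_2^2\le\frac{|a_2|\,\mu}4+\frac{|a_2|\,N}4
\le\Big(\frac{N(N-1)}8+\frac{N(N+1)}{16}\Big)\mu\le\tfrac3{16}N^2\mu .
\]
Therefore $S\le\frac23N^2\mu$. Since $D=(2N-1)(N-1)\ge\frac{10}9N^2$, inequality~\eqref{second}
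follows. \quad$\blacksquare$

\subsection{Proof of Theorem~\ref{th:stock}}\label{app:stock}

Sharpness was shown in Examples~\ref{ex:ma} and~\ref{ex:seasonal}. We prove the inequalities.

\medskip\noindent{\bf The structure of the models.} For stocks, \eqref{lossless} reads
$\Psi=A(z)B(z^K)$, so $A$ is stable and $A(0)=1$. Let $d=\deg A$. Write $B=b_1/b_0$ in lowest
terms, let $A_2=\gcd(A,b_0(z^K))$, and let $A_1=A/A_2$. All these polynomials are normalized to
have constant term $1$. Reducing $\Psi$ to lowest terms gives
\begin{equation}\label{structure}
\Theta=A_1(z)\,b_1(z^K),\qquad\Phi=b_0(z^K)/A_2(z).
\end{equation}
So far we have not used the absence of hidden periodicity.

Each zero of $b_0$ produces $K$ distinct zeros of $b_0(z^K)$ with the same multiplicity. By
hypothesis at most one of them is a zero of $\Phi$. Hence $N\ge\deg A_2\ge N\deg b_0$, and only
two cases are possible:
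\begin{description}
\item[(M)] $\Phi=1$ and $\Theta=A(z)b_1(z^K)$. We put $\gamma=U_A$.
\item[(A)] $\Phi=1-\phi z$ with $\phi\ne0$, $A=\sum_{j=0}^N\phi^jz^j$, and $\Theta=b_1(z^K)$. We
put $\gamma=U_\Phi$.
\end{description}
In both cases
\[
U_X=z^sU_0,\qquad U_0=\gamma(z)V(z^K),\qquad V=u^{\lfloor r/K\rfloor}U_{b_1},
\]
where $s\in\{0,\dots,N\}$ is the remainder of $r$ modulo $K$. We use the symbols $\ell$, $v_m$,
$y$ of Lemma~\ref{lem:seasonal} for this $V$.

\medskip\noindent{\bf Proof of (ii).} We show that
\begin{equation}\label{base}
\cM(U_0)\le K\,\cH(U_0)\quad\text{and}\quad\cH(U_0)\ge\ell\|A\|^2 .
\end{equation}
This contains {\bf(ii)}, since $U_X=U_0$ when $r=0$. In case {\bf(M)} we have
$\gamma A=z^dA(1/z)$ and $A\At/\gamma=z^{N-d}A^2$. So~\eqref{base} follows from parts {\bf(i)}
and {\bf(iii)} of Lemma~\ref{lem:seasonal}.

In case {\bf(A)} put $x=\phi^2$ and $e=\sqrt{1-x}/(1-\phi z)$. The space $\cK(U_0)$ is obtained
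from $\cK(V(z^K))$ by adding the unit vector $eV(z^K)$. Let $g=zeV(z^K)$.
Lemma~\ref{lem:seasonal}, applied to the filter $V(z^K)$, gives
\[
\cM(U_0)=K\ell\|A\|^2-y\sum_{j=0}^N(N-j)x^j+\tau(g),\qquad
\cH(U_0)\ge\ell\|A\|^2+\eta(g).
\]
We have
\begin{equation}\label{Ae}
[Aze]_j=\sqrt{1-x}\;\phi^{j-1}\min\{j,K\},\qquad j\ge0 .
\end{equation}
Thus every block of $Aze$ other than the zeroth block $R$ is a multiple of $A$. The $m$th block
of $Ag$ is then $v_mR$ plus a multiple of $A$, and so $\tau(g)-\eta(g)\le y\|R\|^2$. The
inequality of arithmetic and geometric means gives $j^2x^{j-1}\le(\sum_{i<j}x^i)^2$. Hence
\[
\|R\|^2=\sum_{j=1}^N(1-x)j^2x^{j-1}\le\sum_{j=1}^N\sum_{i<j}x^i=\sum_{i=0}^N(N-i)x^i .
\]
Therefore $\cM(U_0)\le K\ell\|A\|^2+\eta(g)\le K\cH(U_0)$, which proves~\eqref{base}.

\medskip\noindent{\bf Proof of (i).} Since $K\le\binom{2K-2}{K-1}$, the case $s=0$ is covered
by~\eqref{base}. Let $s\ge1$. There are four cases.

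\smallskip\noindent{\it Case 1: $K=2$.} Here $s=1$. If $A=1$, then $U_X=zV(z^2)$,
and~\eqref{M}, \eqref{H}, \eqref{vid} give $\OM=2\ell$ and $\OH=\ell$.

Otherwise $A=1+az$ with $a\neq0$, and $\gamma$ is either $(z+a)/(1+az)$ or $(z-a)/(1-az)$.
By~\eqref{base} it suffices to show that $\tau(g)\le2\eta(g)$ for the one additional vector
$g=zU_0$. The zeroth block of $Ag$ is $\pm av_0z$, so $\tau(g)=1+a^2y$. Among polynomials of
degree at most one, the orthogonal complement of $A$ is spanned by $z-a$. For both choices of
$\gamma$, the even part of $A\gamma(1-az)$ is $\pm a(1-z^2)$. Hence, for $m\ge1$,
\[
\langle Ag,z^{2m}(z-a)\rangle=\big[A\gamma(1-az)V(z^2)\big]_{2m}=\pm a(v_m-v_{m-1}).
\]
By~\eqref{vid}, $\tau(g)-\eta(g)=a^2(1+y)/(1+a^2)$. It follows that
\[
2\eta(g)-\tau(g)=\frac{(1-a^2)(1-a^2y)}{1+a^2}\ge0 .
\]

\smallskip\noindent{\it Case 2: $K\ge3$ and $\ell\ge1$.} By
Proposition~\ref{prop:projection}{\bf(ii)} and~\eqref{base},
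\[
\OM\le\cM(U_0)+N\|A\|^2\le(2K-1)\cH(U_0)\le(2K-1)\OH,
\]
and $2K-1\le\binom{2K-2}{K-1}$ for $K\ge3$.

\smallskip\noindent{\it Case 3: $\ell=0$ in case {\bf(A)}.} An orthonormal basis of $z\cK(U_X)$ is
formed by $z,\dots,z^s$ and $z^{s+1}e$. For each of these vectors $g$, every block of $Ag$ of
index $m\ge1$ is a multiple of a polynomial $\sum_{i=0}^N\kappa_i\phi^iz^i$ with
\[
0\le\kappa_i\le1\quad\text{and}\quad\sum_i\kappa_ix^i\ge\|A\|^2/K .
\]
Indeed, for $g=z^j$ we take $\kappa_i=1$ if $i<j$ and $\kappa_i=0$ otherwise, and use
$\|A\|^2\le K$. For $g=z^{s+1}e$, formula~\eqref{Ae} gives $\kappa_i=\min\{mK+i-s,K\}/K\ge1/K$.
The projection on $A$ of such a polynomial has squared norm
\[
\frac{(\sum_i\kappa_ix^i)^2}{\|A\|^2}\ge\frac1K\sum_i\kappa_ix^i\ge\frac1K\sum_i\kappa_i^2x^i .
\]
So $\tau(g)\le K\eta(g)$ for every basis vector, and $\OM\le K\OH$.

\smallskip\noindent{\it Case 4: $\ell=0$ in case {\bf(M)}.} Now $U_X=z^n\overline A/A$ with
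$n=s+d\le2N$. Thus $U_XA=z^n\overline A$ and $U_X|A|^2=z^n\overline A^{\,2}$. With
$k=n-K\le N-1$, formulas~\eqref{M} and~\eqref{H} become
\[
\OM=\sum_{j=0}^k(k+1-j)[A]_j^2,\qquad\OH=\frac1{\|A\|^2}\sum_{j=0}^k[A^2]_j^2 .
\]
Both vanish if $k<0$. Otherwise the claim is Theorem~\ref{th:poly}. \quad$\blacksquare$

\subsection{Proof of Theorem~\ref{th:general}}

We use~\eqref{structure}, which holds for every lossless stock model. It gives
\[
U_X=z^s\gamma(z)V(z^K),\qquad\text{where now}\qquad
\gamma=U_{A_1}/U_{A_2},\quad V=u^{\lfloor r/K\rfloor}U_{b_0b_1},
\]
and $s$ is as before. The function $\gamma V(z^K)$ is all-pass. Let $\ell=\deg V$. Comparing
degrees, $n=K\ell+s+\deg A_1-\deg A_2$. So $n-2N\le K\ell\le n+N$, and hence
\begin{equation}\label{ell}
\lfloor n/K\rfloor-1\le\ell\le\lceil n/K\rceil .
\end{equation}
Put $\ell'=\ell$ if $s=0$ and $\ell'=\ell+1$ otherwise. The filter
$U^+=U_A\,z^{K(\ell'-\ell)}V(z^K)$ is the product of $U_X$ and an all-pass filter. As in
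case {\bf(M)} above, Lemma~\ref{lem:seasonal} gives $\cM(U^+)\le K\ell'\|A\|^2$ and
$\cH(U^+)\ge\ell'\|A\|^2$. Moreover
\[
W=A\At/\gamma=z^{N-d}A_1^2\,(A_2U_{A_2})^2
\]
is a polynomial of degree at most $2N$, so Lemma~\ref{lem:seasonal}{\bf(ii)} applies to
$\gamma V(z^K)$. By Proposition~\ref{prop:projection}{\bf(ii)}, and since $\sigma_*^2=\|A\|^2$,
\begin{equation}\label{three}
\OM\le K\ell'\sigma_*^2,\qquad\OM-\OH\le N\ell'\sigma_*^2,\qquad\OH\ge(\ell-1)\sigma_*^2 .
\end{equation}
Parts {\bf(i)} and {\bf(ii)} follow from~\eqref{ell}, \eqref{three}, and
Example~\ref{ex:seasonal}.

\medskip\noindent{\bf(iii)} If $\ell\ge2$, then~\eqref{three} gives $\OM\le3K\OH$. If $b_0=1$,
then Theorem~\ref{th:stock} applies. The remaining case is $\ell=1$, $b_1=1$, $b_0=1-\lambda u$,
and $V=(u-\lambda)/(1-\lambda u)$.

Suppose first that $|\lambda|\ge2^{-K}$. By~\eqref{Hseas},
$\|A\|^2\OH\ge\|R_0+\lambda R_1\|^2$. In the disc we have $|W|\ge|\At|^2$, because
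$\At^2/W=z^{N-d}U_{A_1}^2$. Using~\eqref{parseval} twice, we get
\[
\|R_0+\lambda R_1\|^2\ge\frac1K\sum_{z^K=\lambda}|W(z)|^2
\ge\Big(\frac1K\sum_{z^K=\lambda}|\At(z)|^2\Big)^2\ge\lambda^4\|A\|^4 .
\]
Together with~\eqref{three}, this gives $\OM\le2K\cdot16^K\OH$.

Suppose now that $|\lambda|<2^{-K}$. Let $G_m$ be the $m$th block of $1/A$ and put
\[
F=G_0+z^K\sum_{m\ge1}\lambda^{m-1}G_m .
\]
The coefficients of $1/A$ are dominated by those of $(1-z)^{-N}$, so
$\sum_j|[1/A]_j|(2/3)^j\le3^K$. The absolute values of all the coefficients of
$G_0,\dots,G_m$ therefore add up to at most $3^K(3/2)^{(m+1)K}$. Thus
\[
\sup_{|z|\le1}|F|\le(27/4)^K\sum_{m\ge1}(3/4)^{K(m-1)}\le3\,(27/4)^K .
\]
The function $1/A-F$ is divisible by $z^K(z^K-\lambda)$, and $\At$ is divisible by $U_{A_1}$.
Hence $\At-FA\At\in U_XH^2$. Recall that $\|P_{U_X}h\|$ is the distance from $h$ to $U_XH^2$.
It follows that, for $0\le i\le N$,
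\[
\|P_{U_X}(z^{mK+i}\At)\|=\|P_{U_X}(z^iF\,z^{mK}A\At)\|
\le3\,(27/4)^K\,\|P_{U_X}(z^{mK}A\At)\| .
\]
By~\eqref{M} and~\eqref{H}, $\OM\le9K(27/4)^{2K}\|A\|^2\OH$. Finally $\|A\|^2\le4^K$ and
$4(27/4)^2<183$. \quad$\blacksquare$

\subsection{Proof of Theorem~\ref{th:flow}}

If $\Psi$ is a function of $z^K$, then~\eqref{lossless} holds with $A=w$. Conversely,
suppose that~\eqref{lossless} holds. Since $B(1)\neq0$, the polynomial $A$ vanishes at the $N$
zeros of $w$. Also $A(0)=1$, so $A=w$ and $\Psi=B(z^K)$.

In that case $\sigma_*^2=K$ and $U_X=z^sV(z^K)$, with $0\le s\le N$ and $n=K\ell+s$, where
$\ell=\deg V$. If the orders are exact, then $s=0$.

We first apply Lemma~\ref{lem:seasonal} to $U_0=V(z^K)$. Here $W=w^2$, with blocks
$R_0=\sum_{j=0}^N(j+1)z^j$ and $R_1=\sum_{j=0}^N(N-j)z^j$. They satisfy
\[
\|R_0\|^2+\|R_1\|^2=\frac{K(2K^2+1)}3,\quad
\langle R_0,R_1\rangle=\frac{K(K^2-1)}6,\quad
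\|R_1\|^2=\frac{K(K-1)(2K-1)}6 .
\]
Consequently
\begin{equation}\label{flowMH}
\begin{aligned}
\cM(U_0)&=K^2\ell-\frac{K(K-1)}2\,y,\\
\cH(U_0)&=\frac{2K^2+1}3\,\ell+\frac{K^2-1}3\,\Lambda-\frac{(K-1)(2K-1)}6\,y .
\end{aligned}
\end{equation}
By~\eqref{Lambda}, $\ell+\Lambda\ge1-\varrho\ge y/2$. Therefore
\begin{align*}
\cH(U_0)-\frac{K^2+2}{3K^2}\,\cM(U_0)
&=\frac{K^2-1}3\Big(\ell+\Lambda-\frac{K-2}{2K}\,y\Big)\ge0,\\
\cM(U_0)-\cH(U_0)
&=\frac{K^2-1}3\Big(\ell-\Lambda-\frac y2\Big)\le\frac23(1-K^{-2})\,K\ell\,\sigma_*^2 .
\end{align*}
This proves {\bf(ii)}. Since $3K^2/(K^2+2)\le K$ for $K\ge2$, it also proves {\bf(i)} and
{\bf(iii)} when $s=0$.

For $s\ge1$, the additional basis vectors are $g=z^jV(z^K)$ with $1\le j\le s$. For $m\ge1$, the
$m$th block of $Ag$ has $j$ coefficients equal to $v_{m-1}$ and $K-j$ coefficients equal to
$v_m$. By~\eqref{vid},
\[
\tau(g)=j+y(K-j),\qquad K\eta(g)=j^2+y(K-j)^2 .
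\]
Hence $\tau(g)\le K\eta(g)$, and
\[
\tau(g)-\eta(g)=(1+y)\,\frac{j(K-j)}K\le\frac K2\le\frac23(1-K^{-2})\,\sigma_*^2 .
\]
Adding these contributions proves {\bf(i)} and {\bf(iii)}. Sharpness was shown in
Examples~\ref{ex:seasonal} and~\ref{ex:wn}. \quad$\blacksquare$

\end{document}
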